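\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=0.9in,bottom=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\sav}{\operatorname{sav}}
\newcommand{\cS}{\mathcal{S}}

\title{Tight price of buffer downscaling \\ on line metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study the worst-case factor by which the offline optimum of the reordering
buffer problem grows when the buffer shrinks from $k$ to $h$. For a line of $n$
equidistant points and a constant ratio $h/k<1$, Bienkowski et al.\ proved that
this factor is $\Omega(\min\{k,\log n\})$. We show that it is
$\Theta(1+\frac{k-h}{h}\cdot\min\{h,\log n\})$ for all $n\ge2$ and $h<k$, and that
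the upper bound holds in every $n$-point metric space. On the line, we also find
the leading constant in two regimes as $n\to\infty$. If $k=\omega(\log n)$ and
$h/k\to\sigma\in(0,1)$, the factor is asymptotic to $\gamma(\sigma)\cdot\ln n$ for an
explicit function $\gamma$, with $\gamma(1/2)\approx1.28$. If $k=o(\log n)$, it is
asymptotic to $2(k-h)+1$.
\end{abstract}

\section{Introduction}

In the reordering buffer problem, a single server has to visit a sequence of
requested points of a metric space. A request that has arrived and has not been
served yet waits in a buffer of capacity~$k$. Whenever $k$ requests are waiting,
the server must go to one of them and serve it before the next one can arrive.
All requests must be served in the end, and the cost is the length of the
server's route. We write $\OPT(k)$ for the optimal offline cost with buffer $k$.

The problem is due to R\"acke et al.~\cite{RSW02}. For general $n$-point metrics
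with aspect ratio $\Delta$, published online algorithms include those of Englert
et al.~\cite{ERW10} and of Kohler and R\"acke~\cite{KR17}; the latter is
$O(\log\Delta+\min\{\log n,\log k\})$-competitive. The line of $n$ equidistant
sites, which models a disk arm, was studied by Khandekar and Pandit~\cite{KP10}
and by Gamzu and Segev~\cite{GS09}, whose algorithm \textsc{MovingPartition} is
$O(\log n)$-competitive.

\subsection{Downscaling the buffer}

An algorithm is often easier to compare with an optimum that has a smaller buffer
$h<k$. To turn such a comparison into a competitive ratio, one needs to know the
\emph{price of downscaling}: the supremum of $\OPT(h)/\OPT(k)$ over all inputs with
$\OPT(k)>0$. On uniform metrics, Englert and Westermann~\cite{EW05} bounded the
price by $O(\log k)$ for $h=k/4$, and Aboud~\cite{Abo08} showed that this is
tight. Building on Adamaszek et al.~\cite{ACER12}, Avigdor-Elgrabli and
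Rabani~\cite{AR13} extended the upper bound to $(2k+(k-h)\ln h)/h$ for all $h<k$.
Their optimal randomized algorithm relies on this finer dependence on $k-h$. In
any metric space the price is at most $2k-1$, even for $h=1$~\cite{EW05,ERW10}.

Let $\rho_n(k,h)$ be the price on the line of $n$ equidistant sites. Barman et
al.~\cite[Appendix~A]{BCU12} proved that $\rho_n(k,k/4)=\Omega(k)$ for $n=2^k$. The
work closest to ours is that of Bienkowski et al.~\cite{BBJ+16}, who proved
\[
  \rho_n(k,(1-\delta)k)=\Omega(\min\{k,\log n\})
  \qquad\text{for every constant }\delta\in(0,1)\enspace.
\]
They also noted that \textsc{MovingPartition} with buffer $h$ is
$O((k/h)\log n)$-competitive against $\OPT(k)$. For constant $\delta$, the price is
thus known up to a factor that depends on $\delta$. This factor is unbounded at
both ends of the range. For $k\ge\log_2 n$ and small $\delta$, their argument gives
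a lower bound of order $\delta^3\log n/\log(1/\delta)$, while the upper bound is
$O(\log n)$. For $h\ll k$, the lower bound does not grow with $k/h$.

\subsection{Tight bounds for line metrics (our results)}

Our first result determines the leading constant when the buffer is large and
shrinks by a constant factor. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and for
$\sigma\in(0,1)$ let
\begin{equation}\label{eq:gamma}
  \gamma(\sigma)=\min_{0<p<1}\;
  \frac{2p}{H(p)\cdot\left(e^{\sigma H(p)/(1-p)}-1\right)}\enspace.
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $\sigma\in(0,1)$. If $n\to\infty$, $k/\log n\to\infty$ and $h/k\to\sigma$, then
$\rho_n(k,h)=(\gamma(\sigma)+o(1))\cdot\ln n$.
\end{theorem}

For example, halving such a buffer costs a factor of about $1.28\ln n$. Our
second result gives the order of the price with no restriction on the parameters.

\begin{theorem}\label{thm:order}
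For all integers $n\ge2$ and $1\le h<k$, with absolute constants,
\[
  \rho_n(k,h)=\Theta\left(1+\frac{k-h}{h}\cdot\min\{h,\log n\}\right)\enspace.
\]
The upper bound holds for the price in every metric space with $n$ points.
\end{theorem}

For small buffers we obtain the leading constant for every $h$.

\begin{theorem}\label{thm:small}
In every metric space, $\OPT(h)\le(2(k-h)+1)\cdot\OPT(k)$ for all $1\le h<k$. If
$n\to\infty$ and $h<k=o(\log n)$, then $\rho_n(k,h)=(1-o(1))\cdot(2(k-h)+1)$.
\end{theorem}

Theorem~\ref{thm:order} has three consequences. First, up to a constant factor,
the line is the worst $n$-point metric for downscaling, whatever the aspect
ratio. Second, giving up an $O(1/\log n)$ fraction of the buffer costs only a
constant factor in every $n$-point metric, and on the line with $\log n=O(h)$ no
asymptotically larger fraction has this property. Third, for $\log n=O(h)$ and a
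fixed $\eps>0$, the ratio $O((k/h)\log n)$ of \textsc{MovingPartition} is optimal
for all $k\ge(1+\eps)h$, and not only for constant $k/h$. We do not determine the
leading constant outside the regimes of Theorems~\ref{thm:sharp}
and~\ref{thm:small}, for instance when $k=\Theta(\log n)$.

Several ingredients are borrowed. Anchors, the basic trajectory, mirrored phases
and packets come from~\cite{BBJ+16}, and the first two appear already
in~\cite{BCU12}. Our upper bounds shadow the optimum that has the larger buffer, as
in~\cite{EW05,ACER12,AR13}. Grouping requests by geometrically growing distances
goes back to~\cite{KP10,GS09}. The nested schedule of Lemma~\ref{lem:template}
resembles the power-of-two policies of Roundy~\cite{Rou85}.

\section{Main construction}\label{sec:main}

Theorem~\ref{thm:sharp} follows from two key lemmas. Throughout this section,
$\sigma\in(0,1)$ is fixed, $\gamma=\gamma(\sigma)$, and hidden constants may depend
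on $\sigma$.

\begin{lemma}\label{lem:keylower}
If $n\to\infty$, $k/\log n\to\infty$ and $h/k\to\sigma$, then
$\rho_n(k,h)\ge(\gamma-o(1))\ln n$.
\end{lemma}

\begin{lemma}\label{lem:keyupper}
For every $\eta>0$ there is a constant $c$ such that
$\rho_n(k,h)\le(\gamma+\eta)\ln n+c$ for all $n\ge2$ and all $k>h\ge(\sigma+\eta)k$.
\end{lemma}

We let an algorithm walk along any route and serve requests at any moment, as
long as it holds fewer than $k$ requests (or $h$, for buffer $h$) just before each
arrival. The optimum stays the same, since one can keep the order of services,
postpone them until the buffer is full, and take shortcuts. The initial position
of the server is a part of the input.

All our lower bounds use inputs of the following form. Number the sites
$0,\dots,T$, where $T=n-1$, and fix an integer $M\ge1$. A \emph{phase} consists of
\emph{rounds} $t=-1,0,\dots,MT$. The \emph{base} of round $t\ge0$ is the site
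$b(t)=\lfloor t/M\rfloor$, and $b(-1)=0$. In round $t$, some \emph{regular} requests
arrive at sites above $b(t)$, followed by an \emph{anchor} of $k$ requests at
$b(t)$. Round $-1$ has no regular requests, and the server starts at $0$.

The \emph{basic trajectory} stays at $b(t)$ during round $t$ and serves everything
there. We call a phase \emph{admissible} if, for every $t$, at most $k-1$ regular
requests of rounds up to $t$ lie above $b(t)$. The basic trajectory is then
feasible with buffer $k$, so $\OPT(k)=T$.

Now consider any algorithm with buffer $h<k$. It cannot store a whole anchor.
Hence there is a moment $\tau_t$, before any request of a later round arrives, at
which it serves a request of the anchor of round $t$. At this moment it holds at
most $h-1$ regular requests. For $t\ge0$, call its route between $\tau_{t-1}$ and
$\tau_t$ \emph{leg} $t$, and let $b(t)+x_t$ be the highest site on this leg. Then
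$x_t\ge0$ and
\begin{equation}\label{eq:legs}
  \text{cost of the algorithm}\;\ge\; T+2\sum_{t\ge0} x_t\enspace.
\end{equation}
Our bounds apply to each phase separately when a phase is repeated with
alternating orientation, so they are not caused by an additive constant.

\subsection{The value of a set of sweeps}

Both key lemmas rest on a continuous problem, which we solve first. Think of a
request as an interval $(a,s)$: it arrives at time $a$, and the algorithm with the
larger buffer reaches it at time $s$. A \emph{sweep} is a pair $(t,x)$ of a
\emph{time} $t$ and a \emph{reach} $x>0$. It models running ahead by $x$ at time $t$
and coming back. The sweep \emph{catches} the interval $(a,s)$ if $a<t<s\le t+x$.

Let $\cS$ be a finite set of sweeps with distinct times in $(0,T)$, where in this
subsection $T$ is any positive integer. Put $\sav(a,s)=\min\{s,T\}-t$, where $t$ is
the time of the earliest sweep that catches $(a,s)$, and $\sav(a,s)=0$ if there is
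none. The \emph{value} of $\cS$ is
\[
  V(\cS)=\int_0^T\!\!\int_a^\infty\frac{\sav(a,s)}{(s-a)^2}\,ds\,da\enspace.
\]
For $p,q,x>0$ define
\[
  E(p,q)=p\ln\frac{p+q}{p}+q\ln\frac{p+q}{q}\enspace,\qquad
  G(p,q,x)=\int_0^x\min\{y,q\}\left(\frac1y-\frac1{y+p}\right)dy\enspace.
\]
Note that $E(p,1-p)=H(p)$ and that $E$ increases in $q$. Integration gives
\begin{equation}\label{eq:G}
  G(p,q,x)=E(p,q)-q\ln(1+p/x)\ \text{ if }x\ge q\enspace,\qquad
  G(p,q,x)=G(p,x,x)\ \text{ if }x<q\enspace.
\end{equation}

\begin{lemma}\label{lem:value}
Insert the sweeps $(t_i,x_i)$ of $\cS$ in any order in which $t_i+x_i$ does not
increase. The times inserted so far cut $[0,T]$ into gaps. Let $t_i$ cut its gap
into a left part of length $p_i$ and a right part of length $q_i$. Then
\[
  V(\cS)=\sum_i G(p_i,q_i,x_i)\qquad\text{and}\qquad
  \sum_i E(p_i,q_i)=T\ln T-\sum_g g\ln g\enspace,
\]
where $g$ ranges over the lengths of the final gaps.
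\end{lemma}

\begin{proof}
Consider the insertion of $(t,x)$ into the gap $[t-p,t+q]$, and an interval
$(a,s)$ caught by $(t,x)$. Every sweep inserted before reaches at least as far as
$s$. If $a<t-p$, then the sweep at time $t-p$ catches the interval, and the saving
does not change. If $t-p\le a<t$, the saving grows from $\min\{s,T\}-\min\{s,t+q\}$
to $\min\{s,T\}-t$, that is, by $\min\{y,q\}$, where $y=s-t$. Since
$\int_{t-p}^t(s-a)^{-2}\,da=1/y-1/(y+p)$, the value grows by $G(p,q,x)$. The second
sum telescopes, because $E(p,q)=(p+q)\ln(p+q)-p\ln p-q\ln q$.
\end{proof}

It remains to find the best way to cut a single gap.

\begin{lemma}\label{lem:constant}
There are $\mu\in(0,1)$, $\kappa>0$ and positive $p^*,q^*,x^*$ with $p^*+q^*=1$ and
$x^*\ge q^*$ such that
\begin{enumerate}
\item[(a)] $G(p,q,x)\le(1-\mu)E(p,q)+\kappa x$ for all $p,q,x>0$;
\item[(b)] $G(p^*,q^*,x^*)=(1-\sigma)H(p^*)$;
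\item[(c)] $x^*/H(p^*)=(\mu-\sigma)/\kappa=\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\mu\in(0,1)$, we first find the least $\kappa$ such that
\begin{equation}\label{eq:lagrange}
  \mu E(p,q)-q\ln(1+p/x)\le\kappa x\qquad\text{for all }p,q,x>0\enspace.
\end{equation}
By homogeneity, let $x=1$. The left side is concave in $q$, with derivative
$\mu\ln(1/r)-\ln(1+p)$, where $r=q/(p+q)$. So it is largest when $1+p=r^{-\mu}$, and
then it equals
\[
  F(r)=\mu\,(r^{-\mu}-1)\ln\frac1{1-r}\enspace.
\]
As $p$ ranges over $(0,\infty)$, this $r$ ranges over $(0,1)$. We have
$F'(r)=\mu^2r^{-\mu}(1-r)^{-1}D_\mu(r)$, where
\[
  D_\mu(r)=\frac{1-r^\mu}{\mu}-\frac{1-r}{r}\ln\frac1{1-r}
  =\frac{1-r^\mu}{\mu}-1+\sum_{j\ge1}\frac{r^j}{j(j+1)}\enspace.
\]
The last expression is strictly convex on $[0,1]$, positive at $0$ and zero at
$1$, and its derivative tends to $+\infty$ at $1$. Hence $D_\mu$ has exactly one
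zero $r_\mu$ in $(0,1)$, where its sign changes from plus to minus. It follows that
$r_\mu$ is continuous in $\mu$ and that \eqref{eq:lagrange} holds with
$\kappa=F(r_\mu)$. After rescaling, equality holds at
\[
  q^*=r_\mu\enspace,\qquad p^*=1-r_\mu\enspace,\qquad
  x^*=\frac{1-r_\mu}{r_\mu^{-\mu}-1}\ge\frac{1-r_\mu}{r_\mu^{-1}-1}=q^*\enspace.
\]

Next we choose $\mu$. The ratio
$q^*\ln(1+p^*/x^*)/H(p^*)=\mu r_\mu\ln(1/r_\mu)/H(r_\mu)$ is continuous in $\mu$ and
at most $\mu$, so it tends to $0$ as $\mu\to0$. As $\mu\to1$, we have $r_\mu\to0$,
because $D_1(r)=-r+\sum_j r^j/(j(j+1))<0$ on $(0,1)$. The ratio then tends to $1$.
Thus we can pick $\mu$ for which it equals $\sigma$, and (b) follows from
\eqref{eq:G}.

For $x\ge q$, part (a) is \eqref{eq:lagrange}. For $x<q$, it follows from the case
$q=x$, as $E(p,x)\le E(p,q)$. For (c), take any $p\in(0,1)$, let $q=1-p$, and choose
$x$ with $q\ln(1+p/x)=\sigma H(p)$. Then $2x/H(p)$ is the expression minimized in
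\eqref{eq:gamma}. By \eqref{eq:lagrange}, $x/H(p)\ge(\mu-\sigma)/\kappa$, with
equality for $p=p^*$, where $x=x^*$.
\end{proof}

\subsection{Lower bound on the cost with a smaller buffer}

The input is a discrete version of the density $(s-a)^{-2}$.

\begin{proof}[Proof of Lemma~\ref{lem:keylower}]
Fix $0<\eps<(1-\sigma)/5$. Let $Y$ be the set of integer powers of $1+\eps$ in
$[1/\eps,\eps T]$, let $L=|Y|$, and let $m=\lfloor(k-1)/L\rfloor$. Then
$\eps L\ge(1-o(1))\ln n$ and $L=O((\log n)/\eps)$. Hence $m\to\infty$ and
$mL=(1-o(1))k$, and we may assume $m\ge1/\eps$.

We use a phase with $M=1$. For every $y\in Y$ and every positive multiple $z$ of
$y/m$ with $z+y\le T$, a regular request arrives in round $\lceil z\rceil$ at site
$\lceil z+y\rceil$. It has arrived by round $t$ and lies above $t$ exactly when
$t-y<z\le t$. This holds for at most $mL\le k-1$ requests, so the phase is
admissible. Each $y$ yields at least $(1-2\eps)Tm/y$ requests.

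Fix an algorithm with buffer $h$, and let $\cS$ consist of the sweeps $(t,x_t)$
with $0<t<T$ and $x_t>0$. To the request given by $(y,z)$ we assign the box of
intervals
\[
  \{(a,s):\ z-y/m\le a<z,\ \ y/(1+\eps)<s-a\le y\}\enspace.
\]
The boxes are disjoint, and each has measure $\eps/m$ under the density
$(s-a)^{-2}$. Let $w$ be the number of moments $\tau_1,\dots,\tau_T$ at which the
algorithm holds this request, and let $t=\lceil z\rceil+w$. Take $(a,s)$ in the box,
so that $a<t$ and $s\le\lceil z+y\rceil\le T$. If $t<s$, then the request is served
on leg $t$. Thus $t+x_t\ge s$, and $(t,x_t)$ catches $(a,s)$. Whether or not $t<s$,
we get
\[
  \sav(a,s)\ge s-t\ge\frac{y}{1+\eps}-\frac ym-1-w\ge(1-3\eps)y-w\enspace.
\]
The numbers $w$ sum to at most $hT$. Adding over all boxes,
\[
  V(\cS)\ge\frac\eps m\Bigl((1-5\eps)LTm-hT\Bigr)
  \ge(1-\sigma-5\eps-o(1))\,T\ln n\enspace.
\]
On the other hand, the times in $\cS$ are integers, so all final gaps have length
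at least $1$. Lemmas~\ref{lem:value} and~\ref{lem:constant}(a) give
$V(\cS)\le(1-\mu)T\ln T+\kappa\sum_tx_t$. Therefore, by \eqref{eq:legs} and
Lemma~\ref{lem:constant}(c),
\[
  \frac{\OPT(h)}{\OPT(k)}\ge\frac{2(\mu-\sigma-5\eps-o(1))}{\kappa}\ln n
  =\left(\gamma-\frac{10\eps}{\kappa}-o(1)\right)\ln n\enspace.
\]
As $\eps$ can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Upper bound on the cost with a smaller buffer}\label{sec:upper}

We first control the \emph{average} number of stored requests. Given a set of
sweeps, the \emph{waiting time} of an interval $(a,s)$ is $t-a$ if it is first
caught at time $t$, and $s-a$ if it is never caught.

\begin{lemma}\label{lem:template}
Fix $\eps>0$ and a sufficiently large $Q$. For every finite family of intervals in
$[0,1]$, each of length at least $1/Q$, there is a finite set of sweeps of total
reach at most $(\gamma/2+\eps)\ln Q$ under which the total waiting time is at most
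$\sigma+\eps$ times the total length of the intervals.
\end{lemma}

\begin{proof}
For $U\ge2$, build a set $\cS_U$ as follows. Start with the gap $[0,1]$. As long as
some gap $[z,z+g]$ has $g>1/U$, cut it by the sweep $(z+p^*g,\,x^*g)$. This sweep
reaches the point $(z+g)+(x^*-q^*)g$. As $x^*\ge q^*$, no sweep placed later inside
$[z,z+g]$ reaches further. So Lemma~\ref{lem:value}, with $T=1$, applies in an
order in which every sweep cuts the gap for which it was created. The final gaps
have length $\Theta(1/U)$. Hence $|\cS_U|=O(U)$ and
$\sum_iE(p_i,q_i)=\ln U+O(1)$. By homogeneity and Lemma~\ref{lem:constant}(b,c), the
total reach of $\cS_U$ is $(\gamma/2)\ln U+O(1)$, and
$V(\cS_U)=(1-\sigma)\ln U+O(1)$.

Intervals longer than $1$ contribute at most $\int_1^\infty\ell^{-2}d\ell=1$ to
this value. An interval of length $\ell$ saves at most $\ell$, and it is caught
only if $a$ lies in a set of measure at most $\ell\,|\cS_U|$. So intervals of length
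at most $1/U$ contribute at most $|\cS_U|/U=O(1)$. Let $a$ be uniform in $[0,1)$
and, independently, let $\ell$ be log-uniform in $(1/U,1]$, that is, with density
$1/(\ell\ln U)$. We conclude that
\begin{equation}\label{eq:expect}
  \mathbb{E}\bigl[\sav(a,a+\ell)/\ell\bigr]\ge1-\sigma-O(1/\ln U)\enspace.
\end{equation}

Now pick $v$ log-uniformly from $[1,U)$, and consider the scales $y=vU^{-i}$ for
$i=0,\dots,\lceil\log_UQ\rceil$. For each scale $y$, tile the real line, with a
uniformly random shift, by copies of $[0,1]$ and $\cS_U$ stretched by $y$. Keep the
copies that meet $[0,1]$. Their total length is at most $1+2y$ at scale $y$, so the
total reach is always at most
\[
  (\log_UQ+2+4U)\cdot\bigl((\gamma/2)\ln U+O(1)\bigr)\enspace.
\]
An interval of the family, of length $\ell$, has exactly one scale $y$ with
$\ell/y\in(1/U,1]$. Relative to the tile of this scale that contains its left
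end, the interval is distributed as in \eqref{eq:expect}. Its waiting time is at
most its length minus its saving in that tile, so its expected waiting time is at
most $(\sigma+O(1/\ln U))\ell$. Choose $U$ large in terms of $\eps$ and $Q$ large in
terms of $U$, and fix an outcome whose total waiting time is at most the
expectation.
\end{proof}

The following notions make sense in any metric space. The \emph{guide} is an
optimal algorithm with buffer $k$, and $C=\OPT(k)>0$ is its cost. We may assume that
it immediately serves all requests at its current position. A \emph{checkpoint} is
the moment just before an arrival. The \emph{follower} repeats the moves of the
guide and serves everything that it holds at the points visited in this way. In
addition, it makes some round trips. The requests held by the follower are always
among those held by the guide. The follower is a valid algorithm with buffer $h$
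if it leaves every checkpoint holding fewer than $h$ requests.

\begin{proof}[Proof of Lemma~\ref{lem:keyupper}]
Let $\eps\le1/3$ be so small that $\sigma'=(\sigma+3\eps)/(1-2\eps)\le1$. Let
$Q\ge2$ be an integer that is large enough for Lemma~\ref{lem:template} and
satisfies $(1+\ln(1/\eps))/\ln Q\le\eps^2$. We write $O_\eps(\cdot)$ when the
constant also depends on $\eps$.

Measure time by the distance traveled by the guide, and ignore the requests that
it serves on arrival. Every other request is held by the guide during an interval
$[a,s)\subseteq[0,C]$ of integer \emph{length} $s-a\ge1$. Every time lies in at most
$k$ such intervals, so the total length is at most $kC$. The follower performs a
sweep $(t,x)$ by walking along the next $x$ units of the guide's route (or all
that remains of it) and returning. This costs at most $2x$ and serves all caught
requests. Sweeps outside $(0,C)$ are skipped.

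We also use \emph{quotas}. If a group of requests has quota $\beta>0$, then at each
checkpoint at which the follower holds more than $\beta$ of them, it serves them
all by one round trip. A group of $N$ requests causes at most $N/\beta$ trips. Each
costs at most twice the largest length in the group, and also at most $2n$.

The requests of length at least $n$ form one group with quota $\eps k$. There are
at most $kC/n$ of them, so they cost at most $2C/\eps$. All remaining lengths are
less than $n'=\min\{n,C+1\}$.

\paragraph{Cells.}
Pick $u$ log-uniformly from $(1/Q,1]$, and let $\lambda_j=uQ^j$ for $j=0,\dots,J$,
where $J=\lceil\log_Qn'\rceil+1$. Then $\lambda_0\le1$ and $n'\le\lambda_J\le2Q^2C$.
Partition the time axis into half-open \emph{$j$-cells} of length $\lambda_j$, using
for all $j$ one origin chosen uniformly from $[0,\lambda_J)$. Each $j$-cell with
$j\ge1$ consists of $Q$ \emph{subcells}, which are $(j-1)$-cells.

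A request of length $\ell$ has \emph{level} $j$ if
$\lambda_{j-1}\le\ell<\lambda_j$. It \emph{belongs} to a $j$-cell $I$ if it has
level $j$, $[a,s]\subseteq I$, and $\lambda_{j-1}\le\eps\ell$. The ratio
$\ell/\lambda_j$ is log-uniform in $[1/Q,1)$. Hence a request belongs to no cell
with probability at most
$\ln(1/\eps)/\ln Q+\mathbb{E}[\ell/\lambda_j]\le\eps^2$. Fix the cells so that such
requests have total length at most $\eps^2kC$, and call these requests
\emph{discarded}.

\paragraph{Inside a cell.}
Let $\theta=\eps^4k$. Consider a $j$-cell $I$ with $j\ge1$ to which $N$ requests
belong. The \emph{core} of such a request is the union of the subcells contained
in $[a,s)$. Its measure is at least $(1-2\eps)\ell\ge\lambda_{j-1}$. For $t\in I$ we
define numbers $P_j(t)$ and $A_j(t)$; both are $0$ if $N=0$.

If $0<N\le\theta$, the follower performs the sweeps given by
Lemma~\ref{lem:template} for these requests, rescaled to $I$. The \emph{hull} of a
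request with waiting time $w$ is the union of the subcells that meet $[a,a+w]$.
Its measure is at most $w+2\eps\ell$. Let $P_j(t)$ and $A_j(t)$ be the numbers of
hulls and of cores, respectively, that contain $t$.

If $N>\theta$, the requests of $I$ form a group with quota $\sigma\theta/Q$. Let
$P_j(t)=\sigma\theta/Q$, and let $A_j(t)$ be $\theta/N$ times the number of cores
that contain $t$. Here $\int_IA_j\ge\theta\lambda_{j-1}$ and
$\int_IP_j=\sigma\theta\lambda_{j-1}$.

In every case, the follower leaves a checkpoint at time $t\in I$ with at most
$P_j(t)$ requests that belong to $I$. The functions $P_j$ and $A_j$ are constant on
$(j-1)$-cells, and
\begin{equation}\label{eq:cell}
  0\le P_j,A_j\le\theta\enspace,\qquad
  \int_IP_j\le\sigma'\int_IA_j\enspace,\qquad
  \sum_jA_j\le k\enspace.
\end{equation}
Moreover, all $A_j$ vanish outside $[0,C]$.

The $j$-cells that meet $[0,C]$ have total length at most $C+2\lambda_j$. So all
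sweeps together cost at most
\[
  (\gamma+2\eps)\ln Q\cdot(JC+4\lambda_J)\le(\gamma+2\eps)\,C\ln n+O_\eps(C)\enspace.
\]
The quota in a cell with $N>\theta$ costs at most $2\lambda_jNQ/(\sigma\theta)$, and
$\lambda_jN$ is at most $Q$ times the total length of the requests of the cell.
Over all cells this is at most $2Q^2kC/(\sigma\theta)=O_\eps(C)$.

\paragraph{From averages to the maximum.}
Let $X_j=P_j-\sigma'A_j$, and obtain $Y_j$ by subtracting from $X_j$ its mean on each
$j$-cell. By \eqref{eq:cell}, these means are not positive, so $Y_j\ge X_j$. The
functions $Y_j$ are orthogonal in $L^2(\mathbb{R})$: for $i<j$, on every $i$-cell the
function $Y_j$ is constant and $Y_i$ has mean zero. Since $|X_j|\le\theta$,
\[
  \int\Bigl(\sum_jY_j\Bigr)^2=\sum_j\int Y_j^2\le\sum_j\int X_j^2
  \le\theta\sum_j\int(P_j+\sigma'A_j)\le2\theta kC\enspace.
\]
Let $Z=\{t:\sum_jP_j(t)>(\sigma'+\eps)k\}$. On $Z$ we have $\sum_jY_j>\eps k$, so $Z$
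has measure at most $2\theta kC/(\eps k)^2=2\eps^2C$. We now also discard all
requests that belong to cells contained in $Z$, leaving the sweeps and quotas
above in place. The total length of these requests is at most $2\eps^2kC$.

We claim that the follower leaves a checkpoint at any time $t$ with at most
$(\sigma'+\eps)k+\theta$ requests that belong to cells and are not discarded. This
is clear if $t\notin Z$. Otherwise, take the largest $j$ with
$\sum_{i\ge j}P_i(t)>(\sigma'+\eps)k$. This partial sum is constant on the
$(j-1)$-cell containing $t$, so that cell lies in $Z$. Hence all requests of levels
below $j$ held at time $t$ are discarded. By the choice of $j$ and since
$P_j\le\theta$, the other levels contribute at most $(\sigma'+\eps)k+\theta$.

\paragraph{Discarded requests.}
Their total length is at most $3\eps^2kC$. Split them into
$\Lambda=\lceil\log_2n\rceil$ groups with lengths in $[2^i,2^{i+1})$, and give each
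group quota $\eps k/\Lambda$. A trip costs at most four times the length of any
request in its group, so these trips cost at most
$4\cdot3\eps^2kC\cdot\Lambda/(\eps k)=12\eps\Lambda C$.

Altogether, the follower leaves each checkpoint with at most
$(\sigma'+3\eps)k+\theta=(\sigma+O(\eps))k$ requests, and it pays at most
$(\gamma+O(\eps))\,C\ln n+O_\eps(C)$. For $\eps$ small enough in terms of $\eta$, the
first quantity is less than $h$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound is Lemma~\ref{lem:keylower}. For small $\eta>0$,
Lemma~\ref{lem:keyupper} with $\sigma-2\eta$ in place of $\sigma$ gives
$\limsup\rho_n(k,h)/\ln n\le\gamma(\sigma-2\eta)+\eta$. As a minimum of continuous
functions of $\sigma$, the function $\gamma$ is upper semicontinuous. Letting
$\eta\to0$ finishes the proof.
\end{proof}

\section{Cost separation for arbitrary buffer sizes}

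We now prove Theorems~\ref{thm:order} and~\ref{thm:small}. Let $d=k-h$. All hidden
constants in this section are absolute.

\subsection{Lower bounds on the line}

We use phases as in Section~\ref{sec:main}. A regular request that arrives in
round $t$ at site $b(t)+\ell$ is called \emph{active} in rounds
$t,\dots,t+\ell-1$. Its \emph{residual} in such a round $t'$ is $t+\ell-t'$.

\begin{lemma}\label{lem:area}
Suppose that an admissible phase has at least $R$ rounds with at least $K\ge h$
active requests each. Suppose also that, in every round $t$ and for every $x\ge0$,
the residuals of the active requests at sites up to $b(t)+x$ sum to at most $Ax$.
Then $\rho_n(k,h)\ge1+2R(K-h+1)/(AT)$.
\end{lemma}

\begin{proof}
Fix an algorithm with buffer $h$. Count the pairs of a round $t$ and a request that
is active in round $t$ and has been served by $\tau_t$. There are at least
$R(K-h+1)$ such pairs. A request served on leg $t$ lies at a site up to
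$b(t)+x_t$. The number of its pairs is at most its residual in round $t$, and it
is zero if the request is no longer active. So there are at most $A\sum_tx_t$
pairs, and \eqref{eq:legs} gives the claim.
\end{proof}

The first input keeps the larger buffer completely full, which is needed when $d$
is small.

\begin{lemma}\label{lem:full}
Let $B\ge2$ and $1\le L\le k-1$ be integers with $N=B^{2(L-1)}\le n/2$. Then
\[
  \rho_n(k,h)\ge1+\frac{2d\,(1-1/B)(1-N/n)}{\lceil(k-1)/L\rceil}\enspace.
\]
\end{lemma}

\begin{proof}
Take $M=1$, so that the residual of an active request is its distance from the
base. Divide $K=k-1$ into $L$ \emph{slots} of sizes $\lfloor K/L\rfloor$ or
$\lceil K/L\rceil$. A slot is either empty or occupied by a \emph{packet}, which
consists of as many requests as the size of the slot, all at one site. The slot
becomes empty when the base reaches this site. We maintain the invariant that the
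distances of any two active packets differ by a factor of at least $B$. Advancing
the base only increases these factors.

In each of the $n-N$ rounds $t=0,\dots,T-N$, we refill the empty slots one by one.
The new packet is placed at one of the $L$ distances
$1,B^2,B^4,\dots,B^{2(L-1)}$. A packet at distance $z$ rules out only the candidates
in $(z/B,zB)$, and there is at most one such candidate. As there are at most $L-1$
other packets, some candidate preserves the invariant.

The phase is admissible, and exactly $k-1$ requests are active in each of these
rounds. By the invariant, Lemma~\ref{lem:area} applies with
$A=\lceil K/L\rceil/(1-1/B)$ and $R=n-N$.
\end{proof}

The second input slows down the base, so that the smaller buffer overflows many
times at every distance.

\begin{lemma}\label{lem:slow}
If $k\ge6h$, then
$\rho_n(k,h)\ge1+\frac{k}{48h}\cdot\min\{h,\lfloor\log_2n\rfloor\}$.
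\end{lemma}

\begin{proof}
Let $L=\min\{h,\lfloor\log_2n\rfloor\}$, $\beta=\lceil2h/L\rceil$ and $K=\beta L$, so
that $2h\le K\le3h-1$. Let $M=\lfloor k/(3h)\rfloor\ge2$ and $R=M\lceil n/2\rceil$.
For each $j=0,\dots,L-1$, in every round $0\le t<R$ divisible by $2^j$, a packet of
$\beta$ requests of \emph{rank} $j$ arrives at site $b(t)+2^j\le T$. The base reaches
this site within $M2^j$ rounds. So at most $M$ packets of each rank lie above the
base at any time. As $MK\le k-1$, the phase is admissible.

At most one packet of each rank is active in any round, and exactly one in each
round $0\le t<R$. While a packet of rank $j$ is active, its residual is at most
$2^j$. Its distance from the base is at least $2^{j-1}$, because $M\ge2$. Thus we
can take $A=4\beta$. Since $K-h+1\ge K/2$ and $R/T\ge M/2$, Lemma~\ref{lem:area} gives
$\rho_n(k,h)\ge1+ML/8$. Finally, $M\ge k/(6h)$.
\end{proof}

\subsection{Upper bounds in any metric space}

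We use the guide, the follower and the checkpoints of Section~\ref{sec:upper}. The
guide's route is a sequence of \emph{moves} between distinct points, of total
length $C$.

\begin{lemma}\label{lem:ghost}
In every metric space, $\OPT(h)\le(2d+1)\cdot\OPT(k)$.
\end{lemma}

\begin{proof}
Whenever the follower holds $h$ requests at a checkpoint, it serves an arbitrary
one by a round trip. Call this request a \emph{ghost} until the guide serves it.
Right after the trip there are at most $(k-1)-(h-1)=d$ ghosts, and ghosts are
created at no other time. So there are never more than $d$ of them. A trip costs
at most twice the distance that the guide travels while its request is a ghost.
Hence all trips cost at most $2dC$.
\end{proof}

For the logarithmic bound, we prepare a family of possible trips and then select
some of them. A \emph{batch} is a set of requests held by the guide at some
checkpoint, where the batch is \emph{created}. It comes with a later \emph{last
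move}, such that the guide serves none of its requests before completing this
move. Its \emph{lifespan} consists of all checkpoints and moves from its creation
to its last move, and during its lifespan it is \emph{live}. Its \emph{price} is the
length of a shortest round trip that visits all its requests from the guide's
position at its creation.

\begin{lemma}\label{lem:batches}
In a metric space with $n$ points, for every $0<g\le k$ there is a family of batches
with the following properties.
\begin{enumerate}
\item[(a)] At every checkpoint, the live batches are disjoint, and fewer than $g$
requests held by the guide lie outside them.
\item[(b)] The price of a batch is at most four times the total length of the
moves in its lifespan.
\item[(c)] The total price is at most $24\,(k/g)\ln(n+1)\cdot C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=g/(2k)$, and give every move an initial \emph{weight} $k/n$. We maintain
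the invariant that the weight added to the moves not yet made totals at most the
number of requests in live batches. In particular, it is at most $k$.

Process the checkpoints in order. Call a request \emph{free} if the guide holds it
and it lies in no live batch. While at least $g$ requests are free, create a batch
of free requests as follows; this ensures (a).

Let $v_1,\dots,v_m$, where $m<n$, be the points other than the current one that
the guide will still visit, in the order of their first visits from now on. Let
$e_i$ be the move that makes this visit to $v_i$, and let $D_i$ be the total length
of $e_1,\dots,e_i$, with $D_0=0$. These $i$ moves form a tree on the current point
and $v_1,\dots,v_i$, so a round trip of length $2D_i$ visits $v_1,\dots,v_i$. Put
$i_0=0$, and let $i_{j+1}$ be the least $i$ with $D_i>2D_{i_j}$. When there is no
such $i$, put $i_{j+1}=m+1$ and stop. For $j\ge1$ with $i_j\le m$, let
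\[
  W_j=\{e_i:\ i_{j-1}<i\le i_j\}\enspace,\qquad
  R_j=\{\text{free requests at the points }v_i\text{ with }i_j\le i<i_{j+1}\}\enspace.
\]
As $i_1=1$, the sets $R_j$ partition the free requests. The sets $W_j$ are
disjoint, and by the invariant their total weight is at most $mk/n+k\le2k=g/\eta$.
So for some $j$, the size of $R_j$ is at least $\eta$ times the weight of $W_j$. We
create the batch $R_j$ with last move $e_{i_j}$, and we multiply the weight of every
move in $W_j$ by $1+\eta$. This adds weight at most $|R_j|$, and only to moves in the
lifespan of the batch. All of them have been made by the time the batch ceases to
be live, so the invariant is preserved.

The price of the batch is at most $2D_{i_{j+1}-1}\le4D_{i_j}$, which gives (b). The
moves in $W_j$ have total length $D_{i_j}-D_{i_{j-1}}>D_{i_j}/2$, so the price is at
most eight times their length. No weight ever exceeds $k/n+k$. Hence a move has
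its weight multiplied at most $\ln(n+1)/\ln(1+\eta)\le3(k/g)\ln(n+1)$ times, which
gives (c).
\end{proof}

\begin{lemma}\label{lem:general}
In every metric space with $n$ points,
$\OPT(h)\le\bigl(9+624\,(d/h)\ln(n+1)\bigr)\cdot\OPT(k)$.
\end{lemma}

\begin{proof}
We select some batches from Lemma~\ref{lem:batches}, and the follower makes the
round trip of each selected batch at its creation. It then leaves each checkpoint
holding no request of a live selected batch.

If $d>h/12$, take $g=h$ and select all batches. The follower is valid by
property~(a). Since $k<13d$, it pays at most $(1+312\,(d/h)\ln(n+1))\,C$.

If $d\le h/12$, take $g=h/2$. Call a checkpoint \emph{critical} if the guide holds
at least $h$ requests there. It suffices that at each critical checkpoint the live
selected batches contain at least $d$ requests, as then the follower holds at most
$k-1-d=h-1$.

Call a batch \emph{large} if it has at least $d$ requests. Among the large batches,
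select an inclusion-minimal subfamily with the same union of lifespans. Lifespans
are intervals, so each move lies in at most two selected ones. By~(b), these
batches cost at most $8C$. They take care of all checkpoints at which some large
batch is live.

Split the other batches into classes, where class $i$ has the sizes in
$[2^i,2^{i+1})$ and $2^i<d$. Let $m_i(t)$ be the number of batches of class $i$ live
at checkpoint $t$, and let $\alpha=12d/h\le1$. For each class, consider the linear
program that selects batches fractionally, each to an extent in $[0,1]$, covers
each checkpoint $t$ at least $\lfloor\alpha m_i(t)\rfloor$ times, and minimizes the
price. Selecting every batch to the extent $\alpha$ is feasible. The covering matrix
has consecutive ones in each column, so it is totally unimodular. Hence there is
an integral solution that costs at most $\alpha$ times the price of the class, and we
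select its batches.

At a critical checkpoint $t$ with no live large batch, property~(a) gives
$\sum_i2^{i+1}m_i(t)>h/2$. The number of requests in live selected batches is then
at least
\[
  \sum_{i:\,2^i<d}2^i\bigl(\alpha m_i(t)-1\bigr)\ge\frac{\alpha h}{4}-2d=d\enspace.
\]
By~(c), the follower pays at most $9C+\alpha\cdot48\,(k/h)\ln(n+1)\,C$, and
$k/h\le13/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bound is the minimum of the bounds in Lemmas~\ref{lem:ghost}
and~\ref{lem:general}. For $k\ge6h$, the lower bound is Lemma~\ref{lem:slow}. For
$k<6h$, apply Lemma~\ref{lem:full} with $B=2$ and
$L=\min\{k-1,\,1+\lfloor\log_4(n/2)\rfloor\}$. It yields
\[
  \rho_n(k,h)\ge1+\frac{dL}{4(k-1)}
  =1+\Omega\left(\frac dh\cdot\min\{h,\log n\}\right)\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The upper bound is Lemma~\ref{lem:ghost}. For the lower bound, apply
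Lemma~\ref{lem:full} with $L=k-1$ and $B=\lfloor n^{1/(2k)}\rfloor$. Since
$k=o(\log n)$, we have $B\to\infty$ and $N=B^{2k-4}\le n/B^4$. Thus
$\rho_n(k,h)\ge1+2d\,(1-1/B)(1-1/B^4)=(1-o(1))(2d+1)$.
\end{proof}

\begin{thebibliography}{ACER12}

\bibitem[Abo08]{Abo08}
Amjad Aboud. Correlation clustering with penalties and approximating the
reordering buffer management problem. Master's thesis, Technion, 2008.

\bibitem[ACER12]{ACER12}
Anna Adamaszek, Artur Czumaj, Matthias Englert, and Harald R\"acke. Optimal online
buffer scheduling for block devices. In \emph{Proc.\ 44th STOC}, 2012.

\bibitem[AR13]{AR13}
Noa Avigdor-Elgrabli and Yuval Rabani. An optimal randomized online algorithm for
reordering buffer management. In \emph{Proc.\ 54th FOCS}, pages 1--10, 2013.
arXiv:1303.3386.

\bibitem[BBJ$^+$16]{BBJ+16}
Marcin Bienkowski, Martin B\"ohm, {\L}ukasz Je\.z, Pawe{\l} Lasko\'s-Grabowski, Jan
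Marcinkowski, Ji\v{r}\'{\i} Sgall, Aleksandra Spyra, and Pavel Vesel\'y. Logarithmic
price of buffer downscaling on line metrics. arXiv:1610.04915, 2016.

\bibitem[BCU12]{BCU12}
Siddharth Barman, Shuchi Chawla, and Seeun Umboh. A bicriteria approximation for
the reordering buffer problem. arXiv:1204.5823, 2012.

\bibitem[ERW10]{ERW10}
Matthias Englert, Harald R\"acke, and Matthias Westermann. Reordering buffers for
general metric spaces. \emph{Theory of Computing}, 6:27--46, 2010.

\bibitem[EW05]{EW05}
Matthias Englert and Matthias Westermann. Reordering buffer management for
non-uniform cost models. In \emph{Proc.\ 32nd ICALP}, pages 627--638, 2005.

\bibitem[GS09]{GS09}
Iftah Gamzu and Danny Segev. Improved online algorithms for the sorting buffer
problem on line metrics. \emph{ACM Transactions on Algorithms}, 6(1), 2009.

\bibitem[KP10]{KP10}
Rohit Khandekar and Vinayaka Pandit. Online and offline algorithms for the sorting
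buffers problem on the line metric. \emph{Journal of Discrete Algorithms},
8(1):24--35, 2010.

\bibitem[KR17]{KR17}
Matthias Kohler and Harald R\"acke. Reordering buffer management with a logarithmic
guarantee in general metric spaces. In \emph{Proc.\ 44th ICALP}, article 33, 2017.

\bibitem[Rou85]{Rou85}
Robin Roundy. 98\%-effective integer-ratio lot-sizing for one-warehouse
multi-retailer systems. \emph{Management Science}, 31(11):1416--1430, 1985.

\bibitem[RSW02]{RSW02}
Harald R\"acke, Christian Sohler, and Matthias Westermann. Online scheduling for
sorting buffers. In \emph{Proc.\ 10th ESA}, pages 820--832, 2002.

\end{thebibliography}

\end{document}
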